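# Tight Regret Bounds for the Knowledge Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge gradient (KG) is a standard policy for Gaussian bandits and Bayesian optimization, yet the regret of its online form and its convergence rate on continuous domains have remained unknown. We show that in both settings the error per round vanishes, but in general only logarithmically. With independent standard Gaussian priors, online KG has Bayesian regret $\Theta(T/\log T)$ and worst-case regret $\Theta(T/\sqrt{\log T})$. On every instance whose best arm leads by $\Delta>0$, its regret is $T\exp(-(2\Delta+o(1))\sqrt{2\log T})$. For every Gaussian process with Hölder paths, offline KG has simple regret $O(\log\log T/\sqrt{\log T})$, and the exponent $1/2$ is optimal uniformly over priors. No polynomial rate holds even for a fixed Matérn or squared-exponential prior once a single independent alternative is added. For independent arms, a rescaling of the policy achieves the minimax regret.

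## 1 Introduction

The knowledge gradient scores a measurement by the expected increase that it causes in the largest posterior mean (Gupta & Miescke, 1996; Frazier et al., 2008; 2009). The *offline* policy maximizes this score and is widely used for noisy Bayesian optimization (Wu & Frazier, 2016; Balandat et al., 2020). The *online* policy multiplies the score by the number of remaining rounds and adds the immediate reward (Ryzhov et al., 2012). Neither has a tuning parameter.

Upper confidence bounds and Thompson sampling have regret guarantees in these settings (Srinivas et al., 2010; Russo & Van Roy, 2014). For online KG, and for offline KG on a continuous domain, the available guarantees are limit statements without a rate. This leaves a basic question open: *How fast does the knowledge gradient learn?*

In this work, we answer this question. The mechanism is as follows. One more observation of an arm with $n$ samples moves its posterior mean by about $1/n$. The score of the arm therefore falls below $1/T$ once the arm trails the leader by $\sqrt{2\log T}/n$. So KG explores like an index policy with an inverse-count bonus. Such bonuses can be minimax optimal, but they need a coefficient of order $\sqrt T$, and KG supplies only $\sqrt{\log T}$.

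Our main contributions are as follows.

- We prove a convergence rate for online and offline KG under general Gaussian priors (Theorem 1), and show that it is tight over priors (Proposition 1).
- For independent arms, we determine the order in $T$ of the Bayesian and worst-case regret of online KG, and the exact exponent on each instance (Theorem 2).
- We show that offline KG can need $\exp(\varepsilon^{-\Omega(1)})$ evaluations to reach simple regret $\varepsilon$ under a fixed, correctly specified, smooth prior (Theorem 3).
- We show that moving the horizon factor inside the expectation gives regret $O(\sqrt{AT})$ on $A$ independent arms (Theorem 4).

**Table 1.** Guarantees after $T$ rounds, with all other parameters fixed.

| Setting | Known for KG | This work | Other policies |
|---|---|---|---|
| Online, Bayesian regret | no rate | $\Theta(T/\log T)$ | $O(\log^2T)$ |
| Online, worst-case regret | no rate | $\Theta(T/\sqrt{\log T})$ | $O(\sqrt T)$ |
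| Online, fixed gap $\Delta$ | no rate | $Te^{-(2\Delta+o(1))\sqrt{2\log T}}$ | $O(\log T)$ |
| Offline, prior of Assumption 3 | $o(1)$ | $(\log T)^{-\Theta(1)}$ | $T^{-\Omega(1)}$ |

The first three rows concern independent arms. For their last column, see Lai (1987) and Lattimore & Szepesvári (2020).

### 1.1 Related Work

**Offline KG.** Frazier et al. (2008; 2009) prove consistency on finite sets. Bect et al. (2019) extend it to continuous Gaussian processes through the summability of the one-step gains, which we also use. For finitely many independent arms, Ryzhov (2016) finds the limiting sampling ratios, and Li & Gao (2022) give instance-dependent error bounds. Wang & Powell (2018) compare KG with the optimal policy under a submodularity assumption. None of these gives a rate on a continuous domain.

**Online KG.** Ryzhov et al. (2012) show that the discounted policy settles on the best arm with probability tending to one as the discount factor tends to one. Edwards et al. (2017) and Russo & Van Roy (2018) exhibit failures for non-Gaussian rewards such as Bernoulli rewards. Frazier & Powell (2010) discuss how one-step lookahead undervalues information. To our knowledge, no regret rate was known for online KG in the Gaussian model.

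**Inverse-count Exploration.** Bonuses of order $1/n$ appear in Szita & Lőrincz (2008), Kolter & Ng (2009) and Simchi-Levi et al. (2023). Lee & Oh (2025) prove them minimax optimal in tabular reinforcement learning through *quasi-optimism*: the index may underestimate the optimal value, by an amount inversely proportional to the bonus coefficient. We use that technique in Proposition 2 and Theorem 4.

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal X$ be a compact metric space, possibly finite, and let $f$ be a Gaussian process on $\mathcal X$. In round $t=1,\dots,T$, the learner selects $x_t$ and observes $Y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent $N(0,1)$.

Let $\mathcal F_t$ be the history after $t$ rounds, and let $m_t$ and $k_t$ be the posterior mean and covariance. Put $M_t=\max_x m_t(x)$. A maximizer of $m_t$ is called a *leader*, and $\hat x_t$ denotes one of them. The regret, Bayesian regret and simple regret are
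$$\mathrm{Reg}_T(f)=\mathbb E\Big[\sum_{t=1}^T(\max f-f(x_t))\,\Big|\,f\Big],\quad \mathrm{BR}_T=\mathbb E\,\mathrm{Reg}_T(f),\quad \mathrm{SR}_T=\mathbb E[\max f-f(\hat x_T)].$$

### 2.2 Notations

We take $T\ge2$ and write $L=\sqrt{2\log T}$, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $d_t(x)=M_t-m_t(x)$. For a standard normal $Z$ and $u,s,d\ge0$, let
$$\psi(u)=\mathbb E(Z-u)_+,\qquad h(s,d)=\mathbb E(sZ-d)_+,\qquad q(u)=2u/\psi(u).$$
Thus $h(s,d)=s\psi(d/s)$ for $s>0$.

## 3 Algorithm: Knowledge Gradient

The knowledge gradient of $x$ is the expected value of $M_{t+1}-M_t$ if $x$ is sampled next:
$$\mathrm{KG}_t(x)=\mathbb E_Z\max_{y\in\mathcal X}\Big\{m_t(y)+\frac{k_t(y,x)}{\sqrt{1+k_t(x,x)}}Z\Big\}-M_t .$$
The two policies are
$$\text{offline: }x_{t+1}\in\arg\max_x\mathrm{KG}_t(x),\qquad \text{online: }x_{t+1}\in\arg\max_x\{m_t(x)+(T-t-1)\mathrm{KG}_t(x)\}.$$
Ties are broken by any fixed measurable rule. We write $\kappa_t=\mathrm{KG}_t(x_{t+1})$, so that $\kappa_t=\mathbb E_tM_{t+1}-M_t\ge0$.

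For independent arms, $\mathrm{KG}_t(i)=h(s_{t,i},g_{t,i})$, where
$$s_{t,i}=\frac{k_t(i,i)}{\sqrt{1+k_t(i,i)}},\qquad g_{t,i}=\Big|m_t(i)-\max_{j\ne i}m_t(j)\Big| .$$
In this case we also define *rescaled KG*, which maximizes $m_t(i)+h(\gamma s_{t,i},g_{t,i})$ for a parameter $\gamma$.

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (General prior).** The paths of $f$ are continuous, and $k_0(x,x)\le1$ for all $x$.

Under Assumption 1, $B=\mathbb E[\max f-\min f]$ is finite. The next two assumptions are special cases.

**Assumption 2 (Independent arms).** $\mathcal X=\{1,\dots,A\}$ with $A\ge2$, and the prior is $N(0,I_A)$. We write $\theta_i=f(i)$ and $\Delta_i=\max_j\theta_j-\theta_i$.

**Assumption 3 (Smooth prior with one alternative).** $\mathcal X=\mathcal C\cup\{b\}$, where $\mathcal C=[0,1]^D$ and $b\notin\mathcal C$. On $\mathcal C$, the process is centered with a stationary kernel $K(x-y)$, where $K\in C^4(\mathbb R^D)$, $K(0)=1$, and $K(u)<1$ for $u\neq0$. The value $f(b)\sim N(0,1)$ is independent of the rest.

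Assumption 3 covers the squared-exponential and Matérn-$5/2$ kernels with any length scale.

### 4.2 Regret Bounds for General Priors

**Theorem 1 (Convergence rate of KG).** Suppose Assumption 1 holds, and let $\mathcal N\subseteq\mathcal X$ be finite and nonempty. Both $\mathrm{SR}_T$ of offline KG and $\mathrm{BR}_T/T$ of online KG are at most
$$\frac{3\log|\mathcal N|}{2\sqrt{\log T}}+\mathbb E\Big[\max_{\mathcal X}f-\max_{\mathcal N}f\Big]+CB\,T^{-1/5},$$
where $C$ is an absolute constant. If $k_0$ has rank $p$, the first two terms can be replaced by $3p/(4\sqrt{\log T})$.

**Proposition 1 (Tightness).** There is an absolute constant $c>0$ such that:

(a) For all $2\le A\le T$, some prior on $A$ arms satisfies Assumption 1 with $B=O(\sqrt{\log A})$, and online KG has $\mathrm{BR}_T\ge cT\log A/\sqrt{\log T}$ under it.

(b) For all large $T$, some prior of rank two satisfies Assumption 1 with $B=O(1)$, and offline KG has $\mathrm{SR}_T\ge c/\sqrt{\log T}$ under it.

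**Discussion of Theorem 1.** On a finite set we take $\mathcal N=\mathcal X$, and arbitrary correlations are allowed. Suppose instead that $\mathcal X\subset\mathbb R^D$ and the paths are $\alpha$-Hölder with an integrable constant. A net of mesh $(\log T)^{-1/(2\alpha)}$ then gives $O(\log\log T/\sqrt{\log T})$. The priors in Proposition 1 depend on $T$. The next two theorems concern fixed priors.

### 4.3 Regret Bounds for Fixed Priors

**Theorem 2 (Regret of online KG).** Under Assumption 2, online KG satisfies the following as $T\to\infty$. The constants in (a) and (b) depend only on $A$.

(a) $\mathrm{BR}_T=\Theta(T/\log T)$.

(b) $\sup_{\theta\in[-1,1]^A}\mathrm{Reg}_T(\theta)=\Theta(T/\sqrt{\log T})$.

(c) If $\theta\in\mathbb R^A$ has a unique best arm, which leads the second best by $\Delta$, then
$$\mathrm{Reg}_T(\theta)=T\exp\big(-(2\Delta+o(1))\sqrt{2\log T}\big).$$

**Theorem 3 (No polynomial rate for offline KG).** Under Assumption 3, offline KG has $\mathrm{SR}_T\ge(\log T)^{-CD}$ for all $T\geq T_0(K,D)$, where $C$ is an absolute constant.

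**Discussions of Theorems 2 and 3.** Online KG has regret $T^{1-o(1)}$ on every instance with a unique best arm. Theorems 1 and 3 together give $\mathrm{SR}_T=(\log T)^{-\Theta(1)}$ under Assumption 3. In contrast, sampling $b$ and the points of a suitable grid equally often gives $\tilde O(T^{-1/(D+2)})$.

### 4.4 Regret Bound of Rescaled KG

**Theorem 4.** Suppose Assumption 2 holds and $T\ge A$. Rescaled KG with $\gamma=12\sqrt{T/A}$ has $\mathrm{Reg}_T(\theta)\le15\sqrt{AT}$ for all $\theta\in[-1,1]^A$.

This matches the $\Omega(\sqrt{AT})$ lower bound for arbitrary policies (Lattimore & Szepesvári, 2020, Chapter 15).

### 4.5 Sketch of Regret Analysis

Let $v_t(y)$ be the posterior variance of $f(y)-f(\hat x_t)$. The first lemma says that when $\kappa_t$ is small, every point trails the leader by nearly a multiple of this variance.

**Lemma 1 (Implicit bonus).** Let $z>0$ and $t<T$. For online KG, assume also that $T-t-1\ge q(z)$.

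(i) If $d_t(x)\le zs$ and $\mathrm{KG}_t(x)\ge s\psi(z)$ for some $x\in\mathcal X$ and $s>0$, then $zs\le q(z)\kappa_t$.

(ii) For all $y\in\mathcal X$, we have $d_t(y)\ge\frac z3v_t(y)-q(z)\kappa_t$.

The $\kappa_t$ have a bounded expected sum. Hence $z$ can be taken of order $\sqrt{\log T}$, which yields Theorem 1. For independent arms, a change of measure transfers the bound on $\sum_t\kappa_t$ to a fixed $\theta$. Quasi-optimism then gives the following proposition, which implies all upper bounds in Theorem 2.

**Proposition 2.** Suppose Assumption 2 holds and $\eta\in(0,1/10]$. There are $c>0$ and $T_0$, depending only on $A$ and $\eta$, such that for $T\ge T_0$ and $\|\theta\|_\infty\le\eta L$, online KG satisfies
$$\mathrm{Reg}_T(\theta)\le2T\sum_{j}\Delta_je^{-2(1-3\eta)L\Delta_j}+T^{1-c}.$$

The lower bounds exhibit events on which a good arm is abandoned. Online KG abandons an arm when its deficit exceeds $L/n$. Offline KG does so for a different reason. Near a smooth interior maximum, refining the location of the maximizer always has a score of at least $T^{-9}$. That score outbids any alternative whose deficit exceeds a constant times $L/n$.

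## 5 Conclusion

We determined the regret of online KG for independent Gaussian arms, and the worst-case rate in $T$ of both forms of KG over Gaussian priors. Three questions remain. The powers of $\log T$ in Theorems 1 and 3 do not match. Theorem 3 uses an independent alternative, and we do not know the rate for a stationary kernel on the cube alone. Finally, Theorem 4 does not cover correlated priors.

## References

- M. Balandat et al. BoTorch: A framework for efficient Monte-Carlo Bayesian optimization. *NeurIPS*, 2020.
- J. Bect, F. Bachoc, D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.
- J. Edwards, P. Fearnhead, K. Glazebrook. On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. *Probab. Eng. Inf. Sci.*, 2017.
- P. Frazier, W. Powell. Paradoxes in learning and the marginal value of information. *Decision Analysis*, 2010.
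- P. Frazier, W. Powell, S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.*, 2008.
- P. Frazier, W. Powell, S. Dayanik. The knowledge-gradient policy for correlated normal beliefs. *INFORMS J. Comput.*, 2009.
- S. Gupta, K. Miescke. Bayesian look ahead one-stage sampling allocations for selection of the best population. *J. Statist. Plann. Inference*, 1996.
- J. Z. Kolter, A. Ng. Near-Bayesian exploration in polynomial time. *ICML*, 2009.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- Y. Li, S. Gao. On the finite-time performance of the knowledge gradient algorithm. *ICML*, 2022.
- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
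- D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. *Oper. Res.*, 2018.
- I. Ryzhov. On the convergence rates of expected improvement methods. *Oper. Res.*, 2016.
- I. Ryzhov, W. Powell, P. Frazier. The knowledge gradient algorithm for a general class of online learning problems. *Oper. Res.*, 2012.
- D. Simchi-Levi, Z. Zheng, F. Zhu. Stochastic multi-armed bandits: Optimal trade-off among optimality, consistency, and tail risk. *NeurIPS*, 2023.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- I. Szita, A. Lőrincz. The many faces of optimism. arXiv:0810.3451, 2008.
- Y. Wang, W. Powell. Finite-time analysis for the knowledge-gradient policy. *SIAM J. Control Optim.*, 2018.
- J. Wu, P. Frazier. The parallel knowledge gradient method for batch Bayesian optimization. *NeurIPS*, 2016.

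# Appendix

## A Definitions and Notations

Consider an independent arm $i$ with prior $N(0,1)$. Its *precision* $n_{t,i}$ is one plus its number of samples after $t$ rounds. We draw its noise sequence in advance and write $S_i(N)$ for the sum of the first $N$ terms. At precision $n$, its posterior mean and the quantity $s_{t,i}$ equal
$$\mu_i(n)=\theta_i+\frac{S_i(n-1)-\theta_i}{n},\qquad s(n)=\frac1{\sqrt{n(n+1)}}\in\Big[\frac1{\sqrt2\,n},\frac1n\Big].$$
The *index* of an arm is the quantity that the policy maximizes. We use the elementary properties of $h$ and $\psi$ in Lemma 6 throughout.

## B Proofs of Theorem 1 and Proposition 1

**Lemma 2.** For any leader $\hat x$ and any $x,y\in\mathcal X$,
$$\mathrm{KG}_t(x)\ge h\Big(\frac{|k_t(y,x)-k_t(\hat x,x)|}{\sqrt{1+k_t(x,x)}},\,d_t(y)\Big).$$

*Proof.* Restrict the maximum in the definition of $\mathrm{KG}_t$ to $\{\hat x,y\}$, and use $\max\{a,a'\}=a+(a'-a)_+$. ∎

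### B.1 Proof of Lemma 1

(i) Offline, $\kappa_t\ge s\psi(z)$. Online, let $\tau=T-t-1$. Comparing the indices of $x_{t+1}$ and $x$ gives $M_t+\tau\kappa_t\ge M_t-zs+\tau s\psi(z)$. Since $z/\tau\le\psi(z)/2$, we obtain $\kappa_t\ge s\psi(z)/2$. In both cases $zs\le q(z)\kappa_t$.

(ii) Let $s=v_t(y)/3$. We may assume that $d_t(y)<zs$. Since
$$v_t(y)=[k_t(y,y)-k_t(\hat x_t,y)]-[k_t(y,\hat x_t)-k_t(\hat x_t,\hat x_t)],$$
some $x\in\{y,\hat x_t\}$ has $|k_t(y,x)-k_t(\hat x_t,x)|\ge v_t(y)/2$. Lemma 2 and $2\sqrt2<3$ give $\mathrm{KG}_t(x)\ge h(s,d_t(y))\ge s\psi(z)$. Also $d_t(x)\le zs$. By (i), $zs-q(z)\kappa_t\le0\le d_t(y)$. ∎

### B.2 Proof of Theorem 1

Let $z=\sqrt{\log T}$, $\beta=z/3$ and $t_0=\lceil T^{4/5}\rceil$. Then $q(z)\le28z(1+z)^2\sqrt T$, so $q(z)/t_0=O(T^{-1/5})$. Both quantities in the theorem are at most $B$. By enlarging $C$, we may therefore assume that $T-t_0\ge q(z)$.

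Fix $t<t_0$. Write $f(y)-f(\hat x_t)=G(y)-d_t(y)$, where $G(y)\sim N(0,v_t(y))$ given $\mathcal F_t$. Lemma 1(ii) and the Gaussian moment generating function give
$$f(y)-f(\hat x_t)\le G(y)-\beta v_t(y)+q(z)\kappa_t,\qquad \mathbb E_te^{2\beta(G(y)-\beta v_t(y))}=1.\tag{1}$$
By Jensen's inequality,
$$\mathbb E_t\max_{\mathcal N}f-M_t\le\frac{\log|\mathcal N|}{2\beta}+q(z)\kappa_t .$$
The sequence $\mathbb EM_t$ is nondecreasing, and $\sum_t\mathbb E\kappa_t\le\mathbb E\max f-M_0\le B$. Averaging over $t<t_0$ gives
$$\mathbb E\max f-\mathbb EM_{t_0}\le\frac{3\log|\mathcal N|}{2z}+\mathbb E\Big[\max_{\mathcal X} f-\max_{\mathcal N}f\Big]+\frac{q(z)B}{t_0}.\tag{2}$$

If $k_0$ has rank $p$, we can write $G(y)=\langle a_y,\zeta\rangle$ with $\zeta\sim N(0,I_p)$ and $v_t(y)=\|a_y\|^2$. Then $\sup_y(G(y)-\beta v_t(y))\le\|\zeta\|^2/(4\beta)$. So $3p/(4z)$ can replace the first two terms on the right of (2).

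The offline claim follows because $\mathrm{SR}_T=\mathbb E\max f-\mathbb EM_T$.

Online, the selected index is at least $M_t$. Taking expectations gives
$$\mathbb Ef(x_{t+1})\ge\mathbb EM_t-(T-t-1)\mathbb E\kappa_t=(T-t)\mathbb EM_t-(T-t-1)\mathbb EM_{t+1}.$$
This telescopes, so the last $T-t_0$ rounds earn at least $(T-t_0)\mathbb EM_{t_0}$ in expectation. Hence $\mathrm{BR}_T\le t_0B+T(\mathbb E\max f-\mathbb EM_{t_0})$, and (2) completes the proof. ∎

### B.3 Proof of Proposition 1

**Lemma 3.** For independent Gaussian arms, online KG does not select arm $j$ in round $t+1$ if either of the following holds:

(a) $d_t(j)\ge Ls_{t,j}>0$.

(b) $t<T-1$, and some leader $i$ has $s_{t,i}>s_{t,j}$.

*Proof.* (a) Since $T\psi(L)\le1/2<L$, the index of $j$ is at most $M_t-Ls_{t,j}+s_{t,j}/2<M_t$. A leader has index at least $M_t$.

(b) We have $g_{t,i}\le M_t-m_t(j)=g_{t,j}$. Hence $\mathrm{KG}_t(i)>\mathrm{KG}_t(j)$, while $m_t(i)\ge m_t(j)$. ∎

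*Proof of Proposition 1(a).* Let $a=\mathbb E\max\{0,Z_2,\dots,Z_A\}$ for independent standard normals. It is standard that $c'\sqrt{\log A}\le a\le\sqrt{2\log A}$ for an absolute $c'>0$. Put $n=4L^2/a^2\ge1$. Let $f(1)=0$ be known, and let the other arms be independent $N(-L/n,1/n)$. This prior has $B=O(\sqrt{\log A})$.

By Lemma 3(a), only arm 1 is ever selected. Thus $\mathrm{BR}_T/T\ge a/\sqrt n-L/n=a^2/(4L)$. ∎

*Proof of Proposition 1(b).* Take $\mathcal X=[-1,1]\cup\{b\}$, with $f(x)=\vartheta x-x^2$ on the interval. Let $\vartheta\sim N(0,L^{-2})$ and $f(b)\sim N(-2/L,L^{-2})$ be independent. We always have $M_t\ge m_t(0)=0$. So, while $b$ is unsampled, $\mathrm{KG}_t(b)\le\psi(2L)\le T^{-4}$.

Let $\bar\vartheta_t$ be the posterior mean of $\vartheta$. Suppose that $b$ is unsampled and $|\bar\vartheta_t|\le1$. Then $\hat x_t=\bar\vartheta_t/2$. With $u=1/(3T)$, the point $y=\hat x_t+u$ has $d_t(y)=u^2$. The posterior variance of $\vartheta$ is at least $1/(L^2+T)\ge1/(2T)$. Lemma 2 at $x=1$ therefore gives $\mathrm{KG}_t(1)\ge u^2\psi(1)>T^{-4}$ for large $T$.

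By Doob's inequality, $\sup_t|\bar\vartheta_t|\le1$ with probability at least $1-L^{-2}$. On this event, $b$ is neither sampled nor recommended, and the loss is at least $f(b)-\vartheta^2/4$. Finally, $\mathbb P(f(b)\ge2/L)=\mathbb P(Z\ge4)$ and $\mathbb P(\vartheta^2/4>1/L)\to0$. Hence $\mathrm{SR}_T\ge(\mathbb P(Z\ge4)-o(1))/L$. ∎

## C Proof of Theorem 2

Let $P_\theta$ be the law of the history under $\theta$, with expectation $\mathbb E_\theta$, and let $P$ be its average under the prior. Arm 1 denotes a best arm.

**Lemma 4.** Under Assumption 2,
$$\mathbb E_\theta\sum_{t<T}\kappa_t\le\sqrt{2\log A}\,\big(\|\theta\|_2^2+A\log(T+1)+2\big).$$

*Proof.* Let $R=\sqrt{2\log A}$ and $W=\sum_{t<T}\kappa_t$. Under $P$,
$$\mathbb E_t\sum_{u=t}^{T-1}\kappa_u=\mathbb E_tM_T-M_t\le\mathbb E_t\max_i(f(i)-m_t(i))\le R .$$
We apply Khasminskii's moment argument. We have $W^l\le l!\sum_{t_1\le\dots\le t_l}\kappa_{t_1}\cdots\kappa_{t_l}$. Conditioning successively on $\mathcal F_{t_{l-1}},\dots,\mathcal F_{t_1}$ gives $\mathbb EW^l\le l!R^l$. Hence $\mathbb Ee^{W/(2R)}\le2$.

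By Bayes' rule, $dP_\theta/dP$ is the ratio of the posterior and prior densities at $\theta$. This ratio is at most $(T+1)^{A/2}e^{\|\theta\|_2^2/2}$. The Donsker–Varadhan inequality gives $\mathbb E_\theta W/(2R)\le\mathrm{KL}(P_\theta\|P)+\log2$, and the claim follows. ∎

### C.1 Proof of Proposition 2

Set $z=(1-\eta)L$, $\bar n=T^{\eta/2}$ and $\xi=3L/\sqrt{\bar n}$. For large $T$, we have $z\ge2$ and $q:=q(z)\le T^{1-\eta}$.

**High-probability event.** Let $\mathcal E$ be the event that

- $|\mu_i(n)-\theta_i|\le\xi$ for all $i$ and all $\bar n<n\le T$, and
- $S_1(n-1)\ge-L/2$ for all $n\le1/\eta$.

Gaussian tail bounds give $P_\theta(\mathcal E^c)\le2AT^{-3}+\eta^{-1}T^{-\eta/4}$.

**Quasi-optimism.** Let $\Lambda$ be the variable of Lemma 7 for the walk $S_1$ and $a=(1-3\eta)L$. We claim that on $\mathcal E$,
$$\mu_1(n)+zs(n)\ge\theta_1-\Lambda\qquad\text{for all }n\ge1.\tag{3}$$
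Indeed,
$$n\big(\mu_1(n)+zs(n)-\theta_1\big)=S_1(n-1)-\theta_1+z\sqrt{n/(n+1)} .$$
For $n>1/\eta$, this is at least $S_1(n-1)+(1-3\eta)L\ge-\Lambda n$. For $n\le1/\eta$, it is at least $L(-1/2-\eta+(1-\eta)/\sqrt2)\ge0$.

**Exceptional rounds.** Call round $t+1$, with selected arm $j$, *exceptional* if
$$T-t-1<q,\qquad\text{or}\qquad n_{t,j}\le\bar n,\qquad\text{or}\qquad\kappa_t\ge1/(q\bar n).$$
There are at most $q+1+A\bar n+q\bar n\sum_t\kappa_t$ such rounds. By Lemma 4, their expected number is $O(T^{1-\eta/2}\log T)$. Every round costs at most $L$. So these rounds and the event $\mathcal E^c$ together contribute at most $T^{1-c}$ for some $c>0$ and all large $T$.

**Other rounds.** Consider a non-exceptional round on $\mathcal E$. Lemma 3(a) gives $d_t(j)\le L/\bar n\le\xi$, so $\theta_j\ge M_t-2\xi$.

If $n_{t,1}>\bar n$, then $M_t\ge\theta_1-\xi$.

Suppose that $n_{t,1}\le\bar n$. By Lemma 3(b), arm 1 is not a leader, so $\mathrm{KG}_t(1)=h(s_{t,1},d_t(1))$. If $d_t(1)\le zs_{t,1}$, then Lemma 1(i) gives $\kappa_t\ge zs_{t,1}/q\ge1/(q\bar n)$, which is excluded. Thus $M_t\ge m_t(1)+zs_{t,1}\ge\theta_1-\Lambda$ by (3).

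In both cases $\Delta_j\le\Lambda+3\xi$. By Lemma 7, these rounds contribute at most
$$T\sum_j\Delta_j\,P_\theta(\Lambda\ge\Delta_j-3\xi)\le e^{6L\xi}\,T\sum_j\Delta_je^{-2(1-3\eta)L\Delta_j}.$$
Finally, $e^{6L\xi}\le2$ for large $T$. ∎

### C.2 Upper Bounds

Take $\eta=1/10$ in Proposition 2. Part (b) follows from $ue^{-Lu}\le1/L$.

For (a), the parameters with $\|\theta\|_\infty>L/10$ contribute $O(T^{1-c'})$ for some $c'>0$. For $i\ne j$, the prior density of $\theta_i-\theta_j$ is at most $1/2$. Hence
$$\mathbb E\,\Delta_je^{-L\Delta_j}\le\sum_{i\ne j}\mathbb E\,|\theta_i-\theta_j|e^{-L|\theta_i-\theta_j|}\le A/L^2 .$$

For (c), fix $\theta$ and $\eta$. The term $T^{1-c}=Te^{-cL^2/2}$ is negligible, so $\mathrm{Reg}_T(\theta)=O(Te^{-2(1-3\eta)L\Delta})$. Now let $\eta\to0$. ∎

### C.3 Lower Bounds in (a) and (b)

Let $T$ be large. Consider any $\theta$ with
$$\theta_2\in[1/2,3/4],\qquad\theta_1-\theta_2\in[1/L,2/L],\qquad\theta_j\in[-1,0]\ \text{ for }j\ge3 .$$
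This set lies in $[-1,1]^A$ and has prior mass $\Omega(1/L)$. It suffices to prove that $\mathrm{Reg}_T(\theta)=\Omega(T/L)$ uniformly on it.

Let $n^*=\lceil L^2\rceil$, and consider the following independent events:

1. $1/4\le\mu_1(n^*)\le\theta_2-3/L$.
2. $\mu_2(n)\ge\theta_2-1/L-L/(4n)$ for all $n$.
3. $\mu_j(n)\le1/8$ for all $n$ and all $j\ge3$.

Each has probability bounded away from zero. For the first, $L(\mu_1(n^*)-\theta_1)$ is Gaussian with mean tending to 0 and variance tending to 1. The second holds if $S_2(N)\ge-L/8-N/L$ for all $N$. The third holds if $S_j(N)\le(N+1)/8$ for all $N$ and $j\geq3$. Lemma 7 applies to both.

On these events, we claim that arm 1 is not selected at any $t<T/2$ with $n_{t,1}=n^*$. We drop the subscript $t$.

**Case 1: $m(2)\ge m(1)$.** Arm 2 is a leader. If $n_2<n^*$, Lemma 3(b) applies. Otherwise $d(1)\ge7/(4L)\ge Ls_1$, and Lemma 3(a) applies.

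**Case 2: $m(2)<m(1)$.** Arm 1 is the leader, and $0<d(2)\le L/(4n_2)-2/L$. Hence $n_2<L^2/8$, $s_2\ge4s_1$, and $u:=d(2)/s_2\le L/2$. Since $g_1\ge\min\{d(2),1/8\}$, we have $g_1/s_1\ge\min\{u,L^2/8\}=u$. Therefore $\mathrm{KG}(1)\le s_1\psi(u)\le\mathrm{KG}(2)/4$. As $T-t-1\ge T/4$, the index of arm 2 exceeds that of arm 1 by at least
$$s_2\Big(\frac{3T}{16}\psi(L/2)-\frac L2\Big).$$
This is positive because $\psi(L/2)=T^{-1/4-o(1)}$.

So arm 1 is sampled fewer than $n^*$ times in the first $\lfloor T/2\rfloor$ rounds. Every other sample costs at least $1/L$. ∎

### C.4 Lower Bound in (c)

Let arm 2 be second best. Fix $\eta>0$ and put $n^*=\lceil L/(\Delta+\eta)\rceil$. Consider the independent events
$$\mu_1(n^*)\le\theta_2-\eta-L/n^*\qquad\text{and}\qquad\mu_2(n)\ge\theta_2-\eta\ \text{ for all }n\ge2 .$$
The first has the form $S_1(n^*-1)\le-2L+O(1)$, so its probability is $e^{-(2(\Delta+\eta)+o(1))L}$. The second has a positive probability that does not depend on $T$. To see this, require the first noise term of arm 2 to exceed $|\theta_2|+1$, and apply Lemma 7 to the remaining terms with $a=1$ and $\lambda=\eta$.

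On these events, suppose that $t<T/2$ and $n_{t,1}=n^*$. If $M_t\ge\theta_2-\eta$, Lemma 3(a) excludes arm 1.

Otherwise arm 2 is unsampled, and $0=m_t(2)\le M_t<\theta_2$. If arm 2 is a leader, Lemma 3(b) excludes arm 1. If it is not, then $\mathrm{KG}_t(2)\ge h(1/\sqrt2,\theta_2)$, which is a positive constant, while $\mathrm{KG}_t(1)\le1/n^*\to0$. Since $m_t(1)-m_t(2)\le\theta_2$, arm 2 has the larger index for large $T$.

Thus $\mathrm{Reg}_T(\theta)\ge\Delta(\lfloor T/2\rfloor-n^*)e^{-(2(\Delta+\eta)+o(1))L}$. Letting $\eta\to0$ completes the proof. ∎

## D Proof of Theorem 3

Throughout this section, $T$ is large and implicit constants may depend on $K$ and $D$. Let $\mathcal I=[1/4,3/4]^D$.

We use two standard consequences of Assumption 3. First, $f$ is Lipschitz on $\mathcal C$ with an integrable constant. Second, let $\Phi(x)=K(\cdot-x)$ be the feature map into the reproducing kernel Hilbert space. It has a derivative $\Phi'$ in the first coordinate direction $e$, and
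$$\|\Phi(x+ue)-\Phi(x)-u\Phi'(x)\|=O(u^2),\qquad\|\Phi'(x)\|^2=c_0:=-\partial_1^2K(0)>0 .$$
The expansion holds because the spectral measure has a finite fourth moment. If $c_0$ were zero, then $K(ue)$ would equal 1 for all $u$.

### D.1 The Score near a Smooth Maximum

**Lemma 5.** Suppose that $t<T$, $\hat x_t\in\mathcal I$, and $\sum_{i\le t:\,x_i\in\mathcal C}Y_i^2\le T^2$. Then $\max_x\mathrm{KG}_t(x)\ge T^{-9}$.

*Proof.* On $\mathcal C$, the function $m_t$ minimizes $\|g\|^2+\sum_i(Y_i-g(x_i))^2$, where the sum is over the samples in $\mathcal C$. Comparing with $g=0$ gives $\|m_t\|\le T$. Also, $k_t(x,y)=\langle\Phi(x),\Sigma\Phi(y)\rangle$ with $\Sigma=(I+\sum_i\Phi(x_i)\otimes\Phi(x_i))^{-1}$, so that $I/T\preceq\Sigma\preceq I$.

Let $y=\hat x_t+T^{-5}e$ and $x'=\hat x_t+T^{-2}e$. The derivative of $m_t$ vanishes at $\hat x_t$, so $d_t(y)=O(T^{-9})$. Moreover,
$$\big\langle\Phi(y)-\Phi(\hat x_t),\,\Sigma(\Phi(x')-\Phi(\hat x_t))\big\rangle\ge T^{-7}\big(c_0/T-O(T^{-2})\big)\ge c_0T^{-8}/2 .$$
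Hence some $x\in\{x',\hat x_t\}$ has $|k_t(y,x)-k_t(\hat x_t,x)|\ge c_0T^{-8}/4$. Lemma 2 gives $\mathrm{KG}_t(x)\ge(c_0T^{-8}/6)\psi(1)\ge T^{-9}$. ∎

### D.2 The Alternative Is Abandoned

Write $f^*=\max_{\mathcal C}f$ and $\theta=f(b)$. Let $\mu(\cdot)$ and $S(\cdot)$ be the quantities of Appendix A for arm $b$. Set
$$n=\lceil\log T\rceil,\qquad r=\sqrt{(D+1)(\log n)/n}.$$
Let $\mathcal N\subset\mathcal C$ be the grid of mesh $n^{-2}$, so that $|\mathcal N|\le n^{3D}$.

**A near tie.** For a constant $R$, define
$$E=\Big\{\sup_{\mathcal C\setminus\mathcal I}f\le f^*-1,\quad|f^*|\le R,\quad|\theta-f^*|\le n^{-1/2}\Big\}.$$
Let $x_\circ$ be the center of the cube. On $\mathcal C$ we have $f=f(x_\circ)K(\cdot-x_\circ)+\tilde f$, where $\tilde f$ has bounded paths and is independent of $f(x_\circ)$. Outside $\mathcal I$, the function $K(\cdot-x_\circ)$ is bounded above by a constant less than 1. So the first condition in $E$ holds whenever $f(x_\circ)$ is large enough relative to $\sup|\tilde f|$, which has positive probability. Since $\theta$ is independent of $f|_{\mathcal C}$, a suitable $R$ gives $\mathbb P(E)=\Omega(n^{-1/2})$.

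**Unlucky noise.** Let
$$\Xi=\{|S(n-1)|\le nr,\quad S(2n-1)\le-24nr\}.$$
This event is independent of $E$. Requiring $S(n-1)\in[-nr,0]$ shows that $\mathbb P(\Xi)\ge\frac13\mathbb P(Z\ge24r\sqrt n)\ge n^{-C_1D}$ for an absolute $C_1$. On $E\cap\Xi$,
$$|\mu(n)-f^*|\le2r,\qquad\mu(2n)\le f^*-11r.\tag{4}$$

**Two stopping times.** Let $\sigma$ be the time $t<T$ at which $b$ has precision $n$ and $x_{t+1}=b$. Define $\sigma'$ in the same way with precision $2n$. Each is $\infty$ if no such time exists. We will show that $\sigma'=\infty$ on most of $E\cap\Xi$.

If $\sigma<\infty$, let $\hat y$ maximize $m_\sigma$ over $\mathcal C$. Put $g=|m_\sigma(\hat y)-\mu(n)|$ and $s_y=k_\sigma(y,y)/\sqrt{1+k_\sigma(y,y)}$. Since $b$ is selected, every score is at most $\mathrm{KG}_\sigma(b)=h(s(n),g)$. One of $\hat y$ and $b$ is a leader, so Lemma 2 gives $h(s_{\hat y},g)\le h(s(n),g)$. Therefore
$$k_\sigma(\hat y,\hat y)\le1/n.\tag{5}$$

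Suppose in addition that $\mu(n)-m_\sigma(\hat y)\ge6r$. For each $y\in\mathcal C$, we have $d_\sigma(y)\ge g\ge6r$, and Lemma 2 gives $h(s_y,d_\sigma(y))\le h(s(n),g)$. This implies that $d_\sigma(y)/s_y\ge g/s(n)$. The implication is immediate if $s_y\le s(n)$, and otherwise it follows because $\psi$ is strictly decreasing. As $s_y\ge k_\sigma(y,y)/\sqrt2$, we obtain
$$d_\sigma(y)^2\ge24nr^2\,k_\sigma(y,y).\tag{6}$$

**Failure events.** Let $\mathcal B$ be the $\sigma$-algebra generated by $\theta$ and the entire noise sequence of $b$. It is independent of $f|_{\mathcal C}$ and of the noise on $\mathcal C$. So, given $\mathcal B$ and $\mathcal F_t$, the process $f|_{\mathcal C}$ is still Gaussian with mean $m_t$ and covariance $k_t$. The same holds at the times $\sigma$ and $\sigma'$ when they are finite.

Each of the following events has conditional probability $O(1/n)$ given $\mathcal B$. An event that mentions a stopping time includes the requirement that this time is finite.

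- **F1:** $f^*-\max_{\mathcal N}f>r$, or $\sum_{i\le T:\,x_i\in\mathcal C}Y_i^2>T^2$. The two quantities have conditional means $O(n^{-2})$ and $O(T)$, so Markov's inequality applies.

- **F2:** $\mu(n)-m_\sigma(\hat y)\ge6r$, and $f(y)\ge\mu(n)-3r$ for some $y\in\mathcal N$. This requires $f(y)-m_\sigma(y)\ge d_\sigma(y)/2$. By (6), the probability is at most $n^{3D}e^{-3nr^2}=n^{-3}$.

- **F3:** $f(\hat y)<m_\sigma(\hat y)-r$, or $m_{\sigma'}(\hat y)<f(\hat y)-r$. Posterior variances do not increase, so (5) bounds the probability by $2e^{-nr^2/2}\le2/n$.

- **F4:** $\kappa_{\sigma'}\le T^{-10}$, $\hat x_{\sigma'}\in\mathcal C$, and $\max_{\mathcal N}f\ge f(\hat x_{\sigma'})+1/2$. For offline KG, (1) holds at every $t<T$. With $z=\sqrt{\log T}$, we have $q(z)\kappa_{\sigma'}\le1/4$. Markov's inequality then bounds the probability by $n^{3D}e^{-z/6}\le1/n$.

**The contradiction.** Suppose that $E\cap\Xi$ holds, no failure event occurs, and $\sigma'<\infty$. Then also $\sigma<\infty$.

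By (4) and the absence of F1, $\max_{\mathcal N}f\ge\mu(n)-3r$. The absence of F2 then gives $m_\sigma(\hat y)\ge\mu(n)-6r\ge f^*-8r$. The absence of F3 gives $m_{\sigma'}(\hat y)\ge f^*-10r$. By (4), we get $d_{\sigma'}(b)\ge r$. So $\hat x_{\sigma'}\in\mathcal C$, and
$$\kappa_{\sigma'}=\mathrm{KG}_{\sigma'}(b)\le\psi(2nr)\le e^{-2n^2r^2}\le T^{-10}.$$
The absence of F4 gives $f(\hat x_{\sigma'})\ge f^*-r-1/2>f^*-1$. By the definition of $E$, this forces $\hat x_{\sigma'}\in\mathcal I$. Lemma 5 now gives $\kappa_{\sigma'}\ge T^{-9}$, which is a contradiction.

Since $\Xi\in\mathcal B$, we conclude that for an absolute $C_2$,
$$\pi:=\mathbb P(E\cap\{\sigma'=\infty\})\ge\mathbb P(\Xi)\big(\mathbb P(E)-O(1/n)\big)\ge n^{-C_2D}.$$

### D.3 Bounding the Simple Regret

Let $\nu$ be the final precision of $b$, so that $\nu\le2n$ when $\sigma'=\infty$. Given $\mathcal F_T$ and $f|_{\mathcal C}$, the variable $Z'=\sqrt\nu(\theta-m_T(b))$ is standard normal, and $U=\sqrt\nu\,|f^*-m_T(b)|$ is determined.

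The loss is $(f^*-\theta)_+$ if $\hat x_T=b$, and it is at least $(\theta-f^*)_+$ otherwise. In either case its conditional mean is at least $\psi(U)/\sqrt\nu$.

Let $u=\sqrt{2\log(4/\pi)}$, so that $\mathbb P(|Z'|>u)\le\pi/2$. On the event $E\cap\{\sigma'=\infty\}\cap\{|Z'|\le u\}$, we have $\nu\le2n$ and $U\le u+\sqrt2$. Since $\psi(u+\sqrt2)=\Omega(e^{-u^2})$,
$$\mathrm{SR}_T\ge\frac\pi2\cdot\frac{\psi(u+\sqrt2)}{\sqrt{2n}}=\Omega\big(\pi^3n^{-1/2}\big).$$
This is at least $(\log T)^{-CD}$ for an absolute $C$ and all large $T$. ∎

## E Proof of Theorem 4

Let arm 1 be a best arm. Fix a round, drop the subscript $t$, and let $j$ be the selected arm. Put $w_i=\psi(0)\gamma s_i$. By Lemma 6, the indices $I_i$ satisfy
$$m(i)+w_i-g_i/2\le I_i\le m(i)+w_i .$$

Suppose that $j\ne1$. If arm 1 is a leader, then $g_1\le m(1)-m(j)$, and $I_j\ge I_1$ gives $m(j)+2w_j\ge m(1)+2w_1$. Otherwise $g_1=M-m(1)\le I_j-m(1)$, and $I_j\ge I_1$ gives $I_j\ge m(1)+\frac23w_1$. In both cases, and trivially when $j=1$,
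$$m(j)+\frac{\gamma}{n_j}\ge m(1)+\frac{\gamma}{6n_1}.\tag{7}$$

Let $\Lambda$ be the variable of Lemma 7 for $S_1$ and $a=\gamma/12$, so that $\mathbb E_\theta\Lambda\le6/\gamma$. Since $\theta_1\le1\le\gamma/12$, the right side of (7) is at least $\theta_1-\Lambda$.

Suppose that arm $j$ is sampled $N_j\ge1$ times in total. At its last selection $n_j=N_j$, so (7) yields
$$N_j\Delta_j\le N_j\Lambda+\gamma+1+S_j(N_j-1).$$
Summed over the sampled arms, the last term equals $\sum_t\varepsilon_t$ minus at most $A$ of the noise terms. By the Cauchy–Schwarz inequality, its expectation is at most $\sqrt{AT}$. Hence
$$\mathrm{Reg}_T(\theta)\le6T/\gamma+A(\gamma+1)+\sqrt{AT}\le15\sqrt{AT}.\qquad∎$$

## F Technical Lemmas

**Lemma 6.** The function $\psi$ is strictly decreasing, with $\psi(0)=1/\sqrt{2\pi}$. The function $h(s,d)$ is strictly increasing in $s$ and nonincreasing in $d$. For $u\ge0$,
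$$\max\Big\{\psi(0)-\frac u2,\ \frac{e^{-u^2/2}}{14(1+u)^2}\Big\}\le\psi(u)\le\psi(0)e^{-u^2/2}.$$

*Proof.* Let $\phi$ be the standard normal density. For $u\geq0$, we have $\psi'(u)=-\mathbb P(Z>u)\in[-1/2,0)$. Also $\partial_sh(s,d)=\phi(d/s)>0$. These facts give the monotonicity claims and the first lower bound.

Next, $\psi(u)=\phi(u)\int_0^\infty we^{-uw-w^2/2}\,dw$. The integral is at most 1. Restricting it to $w\le1/(1+u)$ shows that it is at least $1/(2e(1+u)^2)$. ∎

**Lemma 7.** Let $S$ be a standard Gaussian random walk, and let $a,\lambda>0$. Then
$$\mathbb P(\exists N:S(N)<-a-\lambda N)\le e^{-2a\lambda}.$$
Consequently, $\Lambda=\sup_{N\ge1}(-S(N)-a)_+/N$ satisfies $\mathbb P(\Lambda\ge u)\le e^{-2au}$ for all real $u$, and $S(N)\ge-a-\Lambda N$ for all $N\ge0$.

*Proof.* Apply Ville's inequality to the martingale $\exp(-2\lambda S(N)-2\lambda^2N)$. For the tail of $\Lambda$, let $\lambda$ increase to $u$ when $u>0$. The case $u\le0$ is trivial. ∎
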